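# Worst-Case Orders of Error Bounds for Polyhedral Eigenvalue Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact worst-case order of the Hölder error bound, on bounded sets and without any constraint qualification, for feasible systems $\lambda(\mathcal A(x))\in P$. Here $\mathcal A$ is an affine map into the symmetric matrices of order $n$ and $P$ is a permutation-invariant convex polyhedron. The order is a power of two that can be read off from the faces of $P$. For one linear combination of eigenvalues with nonincreasing weights taking $r\ge2$ values, the worst order is $2^{n-r+1}$ if some weight occurs only once, and $2^{n-r}$ otherwise. In particular, strictly decreasing weights always give a square-root bound. For weights obtained by averaging a fixed bounded function that is not almost everywhere monotone, the worst order is $2^{\Theta(n^2)}$.

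*Mathematics Subject Classification:* 90C31, 90C22, 49J53, 15A42

## 1. Introduction

Let $g:\mathbb R^m\to\mathbb R$ be continuous, and suppose that the inequality
$$g(x)\le 0 \tag{1}$$
has a nonempty solution set $S$. For $N\ge1$, we say that (1) has an *error bound of order $N$* if for every bounded set $K$ there is $a>0$ such that
$$d(x,S)^N\le a\,g_+(x)\qquad\forall x\in K, \tag{2}$$
where $d$ is the Euclidean distance and $g_+=\max(g,0)$. A bound of order $N$ implies one of every larger order.

Hoffman [10] proved that finite systems of linear inequalities have order 1. Sturm [19] proved that a linear matrix inequality of size $n$ has order $2^{n-1}$, and that this is the best general value. His theorem has been extended to symmetric cones [14] and given explicit constants [16].

For other functions of eigenvalues, the known results either assume regularity or give very large orders. Azé and Hiriart-Urruty [1] obtained global bounds of order 1 for sums of the largest eigenvalues, and Jourani and Ye [11] did so for linear combinations of eigenvalues. When the matrix depends affinely on $x$, both papers use a condition of Slater type. Cui, Ding and Zhao [7] proved quadratic growth for convex spectral problems under additional regularity conditions. Zhou and So [20] showed that such conditions cannot be dropped for the nuclear norm. Effective Łojasiewicz inequalities [6,8,13] need no regularity, but their orders are exponential in the number of variables.

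This paper answers the question of what remains of the bounds in [11] when the Slater condition is removed, exactly for convex polyhedral systems and in order of growth for a large nonconvex class. The question matters most in eigenvalue optimization, because the inequality that describes a set of minimizers never has a Slater point.

We now describe the systems. Let $\mathcal S^n$ be the space of real symmetric matrices with the trace inner product, and let $\lambda(X)$ list the eigenvalues of $X$ in nonincreasing order. Let $\mathcal A:\mathbb R^m\to\mathcal S^n$ be affine. The first system is
$$\lambda(\mathcal A(x))\in P, \tag{I}$$
where $P\subset\mathbb R^n$ is a convex polyhedron invariant under permutations of the coordinates. Its residual is $g(x)=d(\lambda(\mathcal A(x)),P)$. The sets $\lambda^{-1}(P)$ are the spectral polyhedra of Sanyal and Saunderson [17]. The second system is
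$$f_\alpha(\mathcal A(x))-c\le0,\qquad f_\alpha(X):=\sum_{i=1}^n\alpha_i\lambda_i(X), \tag{II}$$
with arbitrary weights $\alpha\in\mathbb R^n$. System (I) is the same as a finite family of inequalities (II) with nonincreasing weights.

In Section 3 we attach to $P$ an integer $\ell(P)\le n-1$, called its depth. We prove that the worst order of (I) in $m$ variables is exactly $2^{\min\{m,\ell(P)\}}$. Several matrices and additional linear constraints are allowed, so the orders found by Hoffman and Sturm are two cases of this formula.

Sections 4 and 5 concern (II). Let $N(\alpha)$ be the infimum of the orders valid for all feasible choices of $m$, $\mathcal A$ and $c$. We obtain the following values.

| Weights | $N(\alpha)$ |
|---|---|
| nondecreasing | $1$ |
| nonincreasing with $r\ge2$ values, some value occurring once | $2^{n-r+1}$ |
| nonincreasing with $r\ge2$ values, all repeated | $2^{n-r}$ |
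| not monotone | between $3$ and $6^{3n^2+3n}$ |
| local averages of a fixed bounded function that is not a.e. monotone | $2^{\Theta(n^2)}$ |

Thus, in the convex case, Sturm's exponential order is caused entirely by repeated weights. The usual semidefinite lift of $f_\alpha$ [3] hides this fact. It has $2(r-1)$ matrix blocks of size $n$, so Sturm's theorem gives order $2^{O(rn)}$. For strictly decreasing weights this is $2^{O(n^2)}$, whereas the true order is 2. For weights that fail to be monotone only on a fine scale, we do not in general determine the growth of $N(\alpha)$.

Our upper bound for (I) uses facial reduction [5], following [14,19]. The relation between the faces of a spectral set and those of the underlying set goes back to Lewis [12], and quadratic estimates near such faces appear in [7]. The depth plays the part of the distance to polyhedrality in [15], but it counts only the steps that break a symmetry. We show that all these steps can be made to cost a full square root at a single point.

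## 2. Preliminaries

We fix notation and state the known results that will be used. Polyhedra are convex, faces are nonempty, and $\operatorname{lin}F$ is the linear span of $F-F$. The letter $a$ denotes positive constants that may change from line to line.

Let $\pi$ be a partition of $\{1,\dots,n\}$ into blocks. We write $\mathcal S_\pi$ and $O_\pi$ for the symmetric and the orthogonal matrices that are block diagonal with respect to $\pi$. For $X\in\mathcal S_\pi$, the vector $\lambda_\pi(X)$ carries, on each block, the ordered eigenvalues of that block. A polyhedron $P$ is *$\pi$-symmetric* if it is invariant under permutations within each block. For such a nonempty $P$ we put
$$C_\pi(P)=\{X\in\mathcal S_\pi:\lambda_\pi(X)\in P\}.$$

**Proposition 1.** *The set $C=C_\pi(P)$ is closed and convex, and*
$$C=\{X\in\mathcal S_\pi:\operatorname{diag}(U^\top XU)\in P\ \ \forall U\in O_\pi\}.$$
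*Moreover $d(X,C)=d(\lambda_\pi(X),P)$ for all $X\in\mathcal S_\pi$.*

This follows by applying two facts from [4] to each block: the diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalue vector, and $\|\lambda(X)-\lambda(Y)\|\le\|X-Y\|$.

**Proposition 2** [10]. *The distance to a nonempty polyhedron $\{y:My\le b\}$ is at most a constant times $\|(My-b)_+\|$. In particular, if $\langle z,\cdot\rangle$ attains its maximum $\beta$ over a polyhedron $P$ exactly on the face $F$, then*
$$d(y,F)\le a(\beta-\langle z,y\rangle)\qquad\forall y\in P. \tag{3}$$

**Proposition 3** (see [2] and [21, Theorem 20.2]). *Let an affine subspace $\mathcal L$ meet a closed convex set $C$ in a Euclidean space.*

(i) *If $\mathcal L$ meets the relative interior of $C$, then $d(X,\mathcal L\cap C)\le a\,d(X,C)$ on each bounded subset of $\mathcal L$.*

(ii) *Otherwise there are $Z$ and $\beta$ such that $\langle Z,\cdot\rangle$ equals $\beta$ on $\mathcal L$, is at most $\beta$ on $C$, and is not constant on $C$.*

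**Proposition 4** [13, Corollary 3.8]. *A feasible system of $p$ polynomial equations and weak inequalities of degree at most 2 in $\nu$ variables has an error bound of order $3\cdot6^{\nu+p-1}$, the residual being the sum of the violations.*

## 3. Convex polyhedral eigenvalue systems

In this section $P$ is a nonempty $\pi$-symmetric polyhedron, $\mathcal A$ maps into $\mathcal S_\pi$, and $\lambda$ is replaced by $\lambda_\pi$ in (I). Blocks of size one serve as scalar variables.

**Definition 1.** For a face $F$ of $P$, let $\pi(F)$ be the partition in which $i$ and $j$ lie together if they lie in one block of $\pi$ and $e_i-e_j\in\operatorname{lin}F$. The *depth* $\ell(P)$ is the largest length $\ell$ of a chain of faces
$$P=F_0\supset F_1\supset\dots\supset F_\ell\qquad\text{with }\pi(F_k)\ne\pi(F_{k-1})\text{ for all }k.$$

A smaller face has a finer partition, so $\ell(P)$ is at most $n$ minus the number of blocks of $\pi$. If all blocks are singletons, the depth is 0. If there is one block and $P$ is the nonpositive orthant, setting one coordinate after another to zero shows that the depth is $n-1$.

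**Theorem 1.** *Every feasible system* (I) *in $m$ variables has an error bound of order $2^{\min\{m,\ell(P)\}}$.*

**Theorem 2.** *For every $P$ and every $m\ge1$ there is a feasible system* (I) *in $m$ variables that has no error bound of order smaller than $2^{\min\{m,\ell(P)\}}$.*

The proofs rest on two lemmas. We write $C=C_\pi(P)$.

**Lemma 1.** *Let $\langle z,\cdot\rangle$ attain its maximum $\beta$ over $P$ exactly on the face $F$. The case $z=0$, $F=P$ is allowed.*

(i) *The vector $z$ is constant on each block of $\pi(F)$, and $F$ is $\pi(F)$-symmetric.*

(ii) *For each $R>0$ there is $a>0$ such that*
$$X_{ij}^2\le a\big(\beta-\langle z,\operatorname{diag}X\rangle\big)$$
*whenever $X\in C$, $\|X\|\le R$, and $i,j$ lie in different blocks of $\pi(F)$.*

*In particular, $X\in C$ and $\operatorname{diag}X\in F$ imply $X\in\mathcal S_{\pi(F)}$.*

*Proof.* The vector $z$ is orthogonal to $\operatorname{lin}F$, so it is constant on the blocks of $\pi(F)$. Permutations within these blocks preserve $P$ and $z$, hence $F$. This proves (i).

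In (ii) we may assume $X_{ij}\ne0$. Then $i,j$ lie in one block of $\pi$, and $\rho=e_i-e_j\notin\operatorname{lin}F$. Put
$$y=\operatorname{diag}X,\qquad u=\tfrac12(y_i-y_j),\qquad v=(u^2+X_{ij}^2)^{1/2}.$$
Conjugation by rotations of the $(i,j)$ plane preserves $y_i+y_j$ and the other diagonal entries, and makes $u$ range over $[-v,v]$. By Proposition 1, $y\pm s\rho\in P$ for
$$s=v-|u|=\frac{X_{ij}^2}{v+|u|}\ge\frac{X_{ij}^2}{2R}.$$
Applying (3) to both points and adding, we obtain
$$2s\,d(\rho,\operatorname{lin}F)\le d(y+s\rho,F)+d(y-s\rho,F)\le2a(\beta-\langle z,y\rangle).$$
Since $d(\rho,\operatorname{lin}F)>0$, (ii) follows. ∎

The estimate for $s$ is of the right size only when $y_i-y_j$ stays away from zero. The next lemma provides one point at which such a gap is present for every step of a longest chain.

**Lemma 2.** *Let $\ell=\ell(P)$. There are faces $P=F_0\supset\dots\supset F_\ell$, a point $\bar y\in F_\ell$, and pairs $(i_k,j_k)$, $1\le k\le\ell$, such that $i_k,j_k$ lie in one block of $\pi(F_{k-1})$, lie in different blocks of $\pi(F_k)$, and satisfy $\bar y_{i_k}>\bar y_{j_k}$.*

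*Proof.* Take a chain as in Definition 1 and insert faces until each face is a facet of the preceding one. Call a step *strict* if it changes the partition. There are $\ell$ strict steps.

Suppose that a nonstrict step $F\supset G$ is followed by a strict step $G\supset H$. The face $H$ has codimension two in $F$. Hence it lies in exactly one other facet $G'$ of $F$, and $\operatorname{lin}H=\operatorname{lin}G\cap\operatorname{lin}G'$. So $\pi(H)$ is the common refinement of $\pi(G)=\pi(F)$ and $\pi(G')$, which is $\pi(G')$. Replacing $G$ by $G'$ therefore exchanges the strict and the nonstrict step. By repeating this, we move all nonstrict steps to the end, where we delete them. We obtain a chain $F_0\supset\dots\supset F_\ell$ in which every step is strict and passes to a facet.

Fix $k$ and a block $I_k$ of $\pi(F_{k-1})$ that is split in $\pi(F_k)$. Let $V_k$ be the space of vectors that are constant on $I_k$. We claim that $F_\ell\not\subset V_k$.

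Suppose otherwise. Since $F_{k-1}\not\subset V_k$, there is a first $t\ge k$ with $F_t\subset V_k$. Choose $i,j$ that lie together in $\pi(F_{t-1})$ but not in $\pi(F_t)$. Then
$$\operatorname{aff}F_{t-1}=\operatorname{aff}F_t+\mathbb R(e_i-e_j). \tag{4}$$
As $\pi(F_{t-1})$ refines $\pi(F_{k-1})$, there are two possibilities.

1) Neither $i$ nor $j$ is in $I_k$. Then (4) gives $F_{t-1}\subset V_k$, contrary to the choice of $t$.

2) Both are in $I_k$. Then $y_i=y_j$ on $F_t$, and (4) shows that $F_t=\{y\in F_{t-1}:y_i=y_j\}$. But $F_{t-1}$ is invariant under exchanging the coordinates $i$ and $j$. Averaging a relative interior point with its image gives a relative interior point of $F_{t-1}$ that lies in $F_t$. This is impossible.

The claim follows. The convex set $F_\ell$ is therefore not covered by the finitely many subspaces $V_k$, and we choose $\bar y\in F_\ell$ outside all of them. Since $\bar y$ is not constant on $I_k$, and $I_k$ is split into at least two blocks, $\bar y$ takes different values at two indices in different ones of these blocks. These are $i_k$ and $j_k$. ∎

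*Proof of Theorem 1.* We prove the following statement by induction on $\dim P$, for all $\pi$ at once. If an affine subspace $\mathcal L\subset\mathcal S^n$ meets $C$, then on bounded subsets of $\mathcal L$
$$d(X,\mathcal L\cap C)^{2^k}\le a\,d(X,C),\qquad k=\min\{\ell(P),\dim(\mathcal L\cap\mathcal S_{\pi(P)})\}. \tag{5}$$
The theorem follows with $\mathcal L=\mathcal A(\mathbb R^m)$, because a right inverse of the linear part of $\mathcal A$ on its range gives $d(x,S)\le a\,d(\mathcal A(x),\mathcal L\cap C)$.

Lemma 1 with $F=P$ shows that $C=C_{\pi(P)}(P)$. Replacing $\pi$ by $\pi(P)$ changes none of the partitions $\pi(F)$, so we assume $\pi=\pi(P)$. For $X\in\mathcal L$ we have
$$d(X,\mathcal L\cap\mathcal S_\pi)\le a\,d(X,\mathcal S_\pi)\le a\,d(X,C).$$
Hence we may also assume $\mathcal L\subset\mathcal S_\pi$.

If $\mathcal L$ meets the relative interior of $C$, Proposition 3(i) gives (5). This covers $\dim P=0$. Otherwise take $Z\in\mathcal S_\pi$ and $\beta$ from Proposition 3(ii). After conjugation by an element of $O_\pi$, we have $Z=\operatorname{Diag}z$. Since $\operatorname{diag}C=P$, the function $\langle z,\cdot\rangle$ attains its maximum $\beta$ over $P$ on a proper face $F$. Put $C'=C_{\pi(F)}(F)\subset C$.

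Let $X$ range over a bounded subset of $\mathcal L$. Let $Y$ be its projection onto $C$, and put $\epsilon=\|X-Y\|$. Then
$$\beta-\langle z,\operatorname{diag}Y\rangle=\langle Z,X-Y\rangle\le\|z\|\epsilon. \tag{6}$$
Let $Y'$ be the orthogonal projection of $Y$ onto $\mathcal S_{\pi(F)}$, and let $y=\lambda_{\pi(F)}(Y')$. For some $U\in O_{\pi(F)}$ we have $y=\operatorname{diag}(U^\top YU)$, so $y\in P$. By Lemma 1(i), $\langle z,y\rangle=\langle z,\operatorname{diag}Y\rangle$. Now (3) and (6) give $d(Y',C')=d(y,F)\le a\epsilon$, and therefore
$$d(X,C')\le a\epsilon+\|Y-Y'\|.$$
Let $k'$ be the number defined in (5) for $F$ and $\mathcal L$. There are two cases.

1) $\mathcal L\subset\mathcal S_{\pi(F)}$. Then $\|Y-Y'\|\le\|Y-X\|$, so $d(X,C')\le a\epsilon$. Also $\ell(F)\le\ell(P)$, so $k'\le k$.

2) $\mathcal L\not\subset\mathcal S_{\pi(F)}$. Lemma 1(ii) and (6) give $d(X,C')^2\le a\epsilon$. Here $\pi(F)\ne\pi$, so $\ell(F)\le\ell(P)-1$. Moreover $\dim(\mathcal L\cap\mathcal S_{\pi(F)})\le\dim\mathcal L-1$. Thus $k'\le k-1$.

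In both cases, taking $\epsilon=0$ shows that $\mathcal L\cap C'=\mathcal L\cap C$. The induction hypothesis for $F$ now gives (5). ∎

*Proof of Theorem 2.* Let $p=\min\{m,\ell(P)\}$, which we may assume is positive. With the notation of Lemma 2, put
$$H_k=e_{i_k}e_{j_k}^\top+e_{j_k}e_{i_k}^\top,\qquad D_k=\operatorname{Diag}(e_{j_k}-e_{i_k}),$$
$$\mathcal A(x)=\operatorname{Diag}\bar y+\sum_{k=1}^p x_kH_k+\sum_{k=2}^p x_{k-1}D_k.$$
The pairs $\{i_k,j_k\}$ are distinct, so the $(i_k,j_k)$ entry of $\mathcal A(x)$ is $x_k$.

Suppose that $x\in S$ and $x_1=\dots=x_{k-1}=0$, where $1\le k\le p$. Then $\operatorname{diag}\mathcal A(x)$ lies in $P\cap(\bar y+\operatorname{lin}F_k)=F_k$, and Lemma 1 gives $x_k=0$. Hence
$$S=\{x:x_1=\dots=x_p=0\}.$$

Let $\gamma_k=\bar y_{i_k}-\bar y_{j_k}$ and $\gamma=\min_k\gamma_k$. If $0\le s\le\gamma/2$ and $\theta^2\le s\gamma/2$, then
$$(\gamma_k/2-s)^2+\theta^2\le(\gamma_k/2)^2.$$
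Consequently a rotation of the $(i_k,j_k)$ plane turns $\operatorname{Diag}\bar y+\theta H_k+sD_k$ into a diagonal matrix whose diagonal lies on the segment between $\bar y$ and the vector obtained by exchanging $\bar y_{i_k}$ and $\bar y_{j_k}$. This matrix therefore belongs to $C$.

For small $t>0$ set $x_p=t$ and $x_{k-1}=2px_k^2/\gamma$ for $k=p,\dots,1$. Set any remaining coordinates to zero. Then
$$\mathcal A(x)+x_0D_1=\frac1p\sum_{k=1}^p\big(\operatorname{Diag}\bar y+px_kH_k+px_{k-1}D_k\big)\in C.$$
Thus $g(x)\le\sqrt2\,x_0=O(t^{2^p})$, while $d(x,S)\ge t$. ∎

**Corollary 1.** *Suppose that the solution set of* (I) *is nonempty and bounded, and let $N=2^{\min\{m,\ell(P)\}}$. Then there is $a>0$ such that*
$$d(x,S)\le a\big(g(x)^{1/N}+g(x)\big)\qquad\forall x\in\mathbb R^m.$$

*Proof.* Theorem 1 covers the points with $d(x,S)\le1$. If $d(x,S)>1$, let $x'$ be the point at distance 1 from $S$ on the segment joining $x$ to its projection. Theorem 1 and the convexity of $g$ give $1\le a\,g(x')\le a\,g(x)/d(x,S)$. ∎

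## 4. Linear combinations of eigenvalues with monotone weights

We first compute the depth for system (II) with nonincreasing weights. A *run* is a maximal set of indices with the same weight.

**Theorem 3.** *Let $\alpha_1\ge\dots\ge\alpha_n$ have $r\ge2$ runs. Put $\ell=n-r+1$ if some run is a singleton, and $\ell=n-r$ otherwise. Then every feasible system* (II) *in $m$ variables has an error bound of order $2^{\min\{m,\ell\}}$. If $\sum_i\alpha_i\ne0$ or $c>0$, no smaller order is valid for all $\mathcal A$. In particular, $N(\alpha)=2^\ell$.*

*Proof.* Let $P$ be defined by the inequalities $\langle\alpha,\sigma y\rangle\le c$, where $\sigma$ ranges over all permutations. Then (II) is equivalent to (I), and their residuals are comparable by Proposition 2.

If $\sum_i\alpha_i=0$ and $c\le0$, then $P$ is empty or is the line of constant vectors, which has depth 0. In the remaining cases we show that $\ell(P)=\ell$; Theorems 1 and 2 then apply. In these cases $P$ has interior points, so $\pi(P)$ has one block.

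After a permutation, every proper face lies in
$$G=\{y:\langle\alpha,y\rangle=c,\ \ y_i\ge y_j\text{ whenever }\alpha_i>\alpha_j\}.$$
For $y\in G$ let $F_y$ be the smallest face containing $y$. Its direction space is
$$\operatorname{lin}F_y=\{u:\langle\alpha,u\rangle=0,\ \ u_i=u_j\text{ whenever }y_i=y_j\text{ and }\alpha_i\ne\alpha_j\}.$$
Call $i$ *tied* if $y_i=y_j$ for some $j$ in another run. The blocks of $\pi(F_y)$ are then the individual tied indices and the nonempty untied parts of the runs.

Every proper face thus has at least $r$ blocks, so $\ell(P)\le n-r+1$. A tie involves two runs. If no run is a singleton, a proper face therefore has either $r$ blocks or at least $r+2$, so $\ell(P)\le n-r$.

For the reverse inequality, start with a strictly decreasing $y\in G$. This gives the first strict step, from $P$ to $G$. Let $k$ be an index forming a singleton run if there is one, and the last index of the first run otherwise. Impose the following equalities one at a time, keeping all other consecutive inequalities strict:

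- for $i=k+1,\dots,n$, skipping the last index of each run, impose $y_i=y_{i-1}$;
- then for $i=k-1,\dots,1$, skipping the first index of each run, impose $y_i=y_{i+1}$.

There are $\ell-1\le n-2$ equalities, so $y$ is never constant. At each stage we can arrange $\langle\alpha,y\rangle=c$. If $\sum_i\alpha_i\ne0$, we add a constant vector. If $\sum_i\alpha_i=0$, then $\langle\alpha,y\rangle>0$ and we rescale.

The resulting faces $F_y$ are nested. Each equality makes $i$ tied and separates it from an untied neighbour in its run. When no run is a singleton, this holds in the second stage because $y_k=y_{k+1}$ has already been imposed. Hence all $\ell$ steps are strict. ∎

Let $E_\kappa=\lambda_1+\dots+\lambda_\kappa$. The condition used for this function in [1,11] requires a positive definite matrix in the range of the linear part of $\mathcal A$. It forces $E_\kappa\circ\mathcal A$ to be unbounded below, so it cannot be applied to minimizers. The following result can.

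**Corollary 2.** *Let $1\le\kappa\le n-1$, and suppose that $E_\kappa\circ\mathcal A$ attains its minimum $c$ on the set $S$. Then on bounded sets*
$$d(x,S)^N\le a\big(E_\kappa(\mathcal A(x))-c\big),$$
*where $N=2^{n-1}$ for $\kappa\in\{1,n-1\}$ and $N=2^{n-2}$ otherwise. No smaller $N$ is valid for all such $\mathcal A$.*

*Proof.* Apply Theorem 3 with $r=2$. In the example of Theorem 2 the solution set has empty interior, so $c$ is the minimum value there. ∎

For strictly decreasing weights the order is 2, and it does not grow with the number of inequalities on the same matrix.

**Corollary 3.** *Let each of $\alpha^1,\dots,\alpha^p$ be strictly decreasing or zero. Every feasible system*
$$\max_{1\le j\le p}\big\{f_{\alpha^j}(\mathcal A(x))+\langle b^j,x\rangle-c_j\big\}\le0$$
*has an error bound of order 2.*

*Proof.* Use the matrix block $\mathcal A(x)$ and the scalar blocks $x_1,\dots,x_m$. The polyhedron is given by $\langle\alpha^j,\sigma y\rangle+\langle b^j,x\rangle\le c_j$ for all $j$ and $\sigma$. If an inequality with $\alpha^j\ne0$ is active throughout a face $F$, then $\pi(F)$ consists of singletons. Otherwise $\pi(F)=\pi$. Hence the depth is at most 1. ∎

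The order also survives the addition of a smooth loss.

**Theorem 4.** *Let $\alpha$ be strictly decreasing, let $T$ be linear, and let $\varphi$ be differentiable and strongly convex on every bounded convex set. Suppose that*
$$\Phi(x)=\varphi(Tx)+\langle b,x\rangle+f_\alpha(\mathcal A(x))$$
*has a nonempty set $S$ of minimizers. Then $S$ is a polyhedron, and on bounded sets*
$$d(x,S)^2\le a\big(\Phi(x)-\min\Phi\big).$$

*Proof.* Fix $\bar x\in S$. Since $f_\alpha$ is sublinear, the optimality condition at $\bar x$ provides $Z$ with $\langle Z,\cdot\rangle\le f_\alpha$ and
$$\Phi(x)-\Phi(\bar x)=\big[\varphi(Tx)-\varphi(T\bar x)-\langle\nabla\varphi(T\bar x),Tx-T\bar x\rangle\big]+\psi(x),$$
where $\psi(x)=f_\alpha(\mathcal A(x))-\langle Z,\mathcal A(x)\rangle\ge0$. With $Q=\psi^{-1}(0)$, we get $S=Q\cap\{x:Tx=T\bar x\}$.

We may assume $Z=\operatorname{Diag}z$. The vector $(z,-1)$ exposes a proper face of the cone $\{(y,t):\max_\sigma\langle\alpha,\sigma y\rangle\le t\}$. As in Corollary 3, the partition of this face consists of singletons. By Lemma 1, $f_\alpha(X)=\langle Z,X\rangle$ forces $X$ to be diagonal. On diagonal matrices $f_\alpha$ is polyhedral, so $Q$ and $S$ are polyhedra.

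Proposition 2 and Corollary 3 now give, on bounded sets,
$$d(x,S)^2\le a\big(d(x,Q)^2+\|Tx-T\bar x\|^2\big)\le a\big(\psi(x)+\|Tx-T\bar x\|^2\big).$$
The strong convexity of $\varphi$ completes the proof. ∎

**Remark.** Theorem 4 covers the norm $\sum_i\omega_i\sigma_i(M)$ of a $p\times q$ matrix $M$, where $p\le q$, the $\sigma_i$ are the ordered singular values, and $\omega_1>\dots>\omega_p>0$. Take $\mathcal A(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, give the eigenvalues $\pm\sigma_i$ the weights $\pm\omega_i/2$, and give the remaining $q-p$ zero eigenvalues strictly decreasing weights in between. For the nuclear norm, where the $\omega_i$ are equal, quadratic growth can fail [20]. This growth condition is the usual basis for linear convergence of proximal gradient methods [9].

**Theorem 5.** *If $\alpha_1\le\dots\le\alpha_n$, every feasible system* (II) *has an error bound of order 1.*

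*Proof.* The function $g=f_\alpha\circ\mathcal A-c$ is concave. We may assume $g(x^0)>0$ for some $x^0$. If $0<g(x)\le g(x^0)/2$, concavity shows that
$$x+\frac{g(x)}{g(x^0)-g(x)}\,(x-x^0)\in S.$$
Hence $d(x,S)\le2\|x-x^0\|\,g(x)/g(x^0)$. For the points of a bounded set with $g(x)>g(x^0)/2$, inequality (2) is immediate. ∎

## 5. Linear combinations of eigenvalues with nonmonotone weights

We turn to the weights for which $f_\alpha$ is neither convex nor concave. A nonmonotone function on an ordered set has a strict peak or a strict valley, that is, three points whose middle value is strictly above, or strictly below, both others. Any such triple rules out order 2. A peak or valley of the averages over long intervals has a much stronger effect.

**Theorem 6.** *For every $\alpha$ we have $N(\alpha)\le6^{3n^2+3n}$. If $\alpha$ is not monotone, then $N(\alpha)\ge3$.*

**Theorem 7.** *Let $|\alpha_i|\le1$ for all $i$. Let $J_1<J_2<J_3$ be disjoint intervals of indices, each with at least $w$ elements. Suppose that the mean of $\alpha$ over $J_2$ is at least $\delta>0$ above both its means over $J_1$ and $J_3$, or at least $\delta$ below both. Then*
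$$N(\alpha)\ge2^{h^2},\qquad h=\lfloor\delta^3w/6000\rfloor.$$

For Theorem 7 we need two lemmas. The first places $h^2$ successive squarings in an orthogonality condition of size $5h$. Chains of squarings are the usual source of large orders, as in [19]. Their arrangement inside one matrix product is modelled on Strassen's degeneration of matrix multiplication to independent scalar products [18].

**Lemma 3.** *Let $h\ge1$ and $\nu=h^2$. There are an integer $m$, an affine map $M:\mathbb R^m\to\mathbb R^{5h\times5h}$, and a continuous curve $x(t)$ defined near $t=0$, such that*

(i) *$M(x)M(x)^\top=2I$ implies $x_1=0$;*

(ii) *$x_1(t)=t$, and every singular value of $M(x(t))$ is $\sqrt2+O(t^{2^\nu})$.*

*Proof.* For $1\le i,k\le h$ write $\xi_{ik}=x_s$, where $s=(i-1)h+k$. Put $\xi_{ik}=0$ for all other integers $i$. Define $X\in\mathbb R^{h\times h}$ and $Y\in\mathbb R^{h\times2h}$ by $X_{ik}=\xi_{ik}$ and $Y_{kj}=\xi_{j-k,k}$. Then
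$$(XY)_{i,i+k}=\sum_{l=1}^h\xi_{il}\,\xi_{i+k-l,l}=x_s^2+R_s.$$
Each nonzero term of $R_s$ contains a variable of index larger than $s$: its first factor if $l>k$, and its second if $l<k$.

Let $Z\in\mathbb R^{h\times2h}$ have $Z_{i,i+k}=x_{s+1}$ for $s<\nu$, and $Z_{h,2h}=0$. Its other entries are new variables. Let the first $3h$ rows of $M$ be
$$\begin{pmatrix}I_h&X&W_1&0\\-Z^\top&Y^\top&0&W_2\end{pmatrix}.$$
The entries of $W_1\in\mathbb R^{h\times h}$, of $W_2\in\mathbb R^{2h\times2h}$, and of the last $2h$ rows are further new variables.

If $MM^\top=2I$, the two displayed block rows are orthogonal, so $Z=XY$. Hence
$$x_{s+1}=x_s^2+R_s\quad(s<\nu),\qquad x_\nu^2=0. \tag{7}$$
Backward induction gives $x_\nu=\dots=x_1=0$, which proves (i).

For (ii), put $x_1=t$ and solve the first $\nu-1$ equations of (7) near zero by the implicit function theorem. Let $\mu_s=\max_{s\le u\le\nu}|x_u|$, so that $\mu_1=O(t)$. The equations give
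$$\mu_{s+1}\le\mu_s^2+h\mu_1\mu_{s+1}.$$
For small $t$ we get $\mu_{s+1}\le2\mu_s^2$, and so $x_\nu^2=O(t^{2^\nu})$.

Now use $\tilde Z=XY$ in place of $Z$, and take
$$W_1=(I-XX^\top)^{1/2},\qquad W_2=(2I-\tilde Z^\top\tilde Z-Y^\top Y)^{1/2}.$$
The first $3h$ rows are then orthogonal and have length $\sqrt2$. Complete them, continuously in $t$, to $\sqrt2$ times an orthogonal matrix. Replacing the single entry $\tilde Z_{h,2h}=x_\nu^2$ by zero gives the required $M(x(t))$. ∎

For an interval $I$ of indices, let $u_k(I)$ and $v_k(I)$ be the sums of the first $k$ and of the last $k$ weights in $I$.

**Lemma 4.** *Let $q=5h$. Let $I_1<I_1'<\dots<I_p<I_p'$ be disjoint intervals with at least $q$ elements each, and let $s_1,\dots,s_p>0$. Suppose that for $k=1,\dots,q$*
$$\Gamma_k^+:=\sum_js_j\big(u_k(I_j)-v_k(I_j')\big)>0,\qquad\Gamma_k^-:=\sum_js_j\big(u_k(I_j')-v_k(I_j)\big)>0.$$
*Then $N(\alpha)\ge2^{h^2}$.*

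*Proof.* Choose a nonincreasing vector $\bar y$ that is constant on each of the $2p$ intervals and has no other equal entries. We can arrange that its values on $I_j$ and $I_j'$ are $b_j+s_j\sqrt2$ and $b_j-s_j\sqrt2$ for some $b_j$. With $M$ from Lemma 3, let $\mathcal A(x)$ be the direct sum of the matrices
$$b_jI+s_j\begin{pmatrix}0&M(x)\\M(x)^\top&0\end{pmatrix}$$
and of constant scalar blocks chosen so that $\lambda(\mathcal A(x(0)))=\bar y$. Put $c=\langle\alpha,\bar y\rangle$.

Let $\epsilon_1^\pm\ge\dots\ge\epsilon_q^\pm\ge0$ be the ordered positive and negative parts of the numbers $\sigma_i(M(x))-\sqrt2$, and put $\epsilon_{q+1}^\pm=0$. For $x$ near $x(0)$, the groups of eigenvalues belonging to different values of $\bar y$ stay separate. Within each interval, the eigenvalues that have moved up occupy the first positions, and those that have moved down occupy the last. Summation by parts gives
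$$f_\alpha(\mathcal A(x))-c=\sum_{k=1}^q\Gamma_k^+(\epsilon_k^+-\epsilon_{k+1}^+)+\sum_{k=1}^q\Gamma_k^-(\epsilon_k^--\epsilon_{k+1}^-).$$
This lies between two positive multiples of $\epsilon_1^++\epsilon_1^-$. By Lemma 3(i), every solution near $x(0)$ has $x_1=0$. So $d(x(t),S)\ge|t|$ for small $t$, while the residual at $x(t)$ is $O(t^{2^{h^2}})$. ∎

*Proof of Theorem 6.* After factoring out the kernel of the linear part of $\mathcal A$, we have $m\le n(n+1)/2$. Consider the quadratic system in $(x,U,y)$
$$\mathcal A(x)U=U\operatorname{Diag}y,\qquad U^\top U=I,\qquad y_1\ge\dots\ge y_n,\qquad\langle\alpha,y\rangle\le c.$$
Its variables and constraints number at most $3n^2+3n$ together, and its solution set projects onto $S$. Spectral decompositions lift a bounded set of points $x$ to a bounded set of triples with residual $g_+(x)$. Proposition 4 gives the upper bound.

Now let $i<j<k$ be a strict peak or valley of $\alpha$. Take $d_1>\dots>d_n$, $c=\langle\alpha,d\rangle$ and $\mathcal A(t)=\operatorname{Diag}d+tH$, where $H$ has zero diagonal and is supported on the rows and columns $i,j,k$. Put $\Delta_{uv}=(\alpha_u-\alpha_v)/(d_u-d_v)$. The perturbation expansion of simple eigenvalues gives
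$$g(t)=t^2\big(\Delta_{ij}H_{ij}^2+\Delta_{jk}H_{jk}^2+\Delta_{ik}H_{ik}^2\big)+2t^3H_{ij}H_{jk}H_{ik}\frac{\Delta_{ij}-\Delta_{jk}}{d_i-d_k}+O(t^4).$$
Since $\Delta_{ij}\Delta_{jk}<0$, we can choose three nonzero entries for which the quadratic term vanishes and the cubic coefficient is positive. For small $t>0$ we then have $d(t,S)=t$ and $g(t)=O(t^3)$. ∎

*Proof of Theorem 7.* Replacing $\mathcal A$ by $-\mathcal A$ and $\alpha_i$ by $-\alpha_{n+1-i}$ leaves the system unchanged and turns a valley into a peak. So we assume that the mean $\mu$ over $J_2$ is the largest of the three. We also assume $h\ge1$. Put
$$q=5h,\qquad\rho=\delta w/32,\qquad\mu_+=\mu-\delta/4,\qquad\mu_-=\mu-3\delta/4.$$
Then $\mu_\pm\in[-1,1]$ and, since $\delta\le2$,
$$q<\delta^2\rho/32\le\rho. \tag{8}$$

Write $J_t=(l_t,r_t]$ and $\Sigma_k=\alpha_1+\dots+\alpha_k$. The sequences $\Sigma_k^\pm=\Sigma_k-\mu_\pm k$ change by at most 2 in each step. The sequence $\Sigma^+$ rises by at least $8\rho$ across $J_2$, and $\Sigma^-$ falls by at least $8\rho$ across each of $J_1$ and $J_3$. We choose five integers.

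Let $k_1$ and $k_5$ minimize $\Sigma^-$ on $[l_1,r_1]$ and $[l_3,r_3]$, respectively. Then $k_1-l_1\ge4\rho$ and $k_5-l_3\ge4\rho$. For $k\le q$, the $k$ weights ending at $k_1$, and those ending at $k_5$, have sum at most $k\mu_-$.

Let $k_2$ minimize $\Sigma^+$ on $[l_2,r_2]$, so that $r_2-k_2\ge4\rho$. Let $k_3$ minimize $\Sigma^+$ on $[k_2+q,r_2]$. From $k_3$ to $r_2$ the rise is at least $8\rho-2q$, so $r_2-k_3\ge q$. For $k\le q$, the $k$ weights following $k_2$, and those following $k_3$, have sum at least $k\mu_+$.

Since $k_5-k_3\ge4\rho+1$, the integer $k_0=\lfloor(k_3+k_5)/2\rfloor$ is at distance at least $2\rho$ from $k_3$ and $k_5$. Let $k_4$ minimize $\Sigma_k+(k-k_0)^2/\rho$ on $[k_3,k_5]$. Comparison with $k_0$ gives $|k_4-k_0|\le\rho$, so $k_4\pm q\in[k_3,k_5]$. Comparison with $k_4\pm k$ gives
$$\Sigma_{k_4+k}-2\Sigma_{k_4}+\Sigma_{k_4-k}\ge-2k^2/\rho\qquad(k\le q).$$

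Now take
$$I_1=(k_1-q,k_1],\quad I_1'=(k_2,k_2+q],\quad I_2=(k_3,k_4],\quad I_2'=(k_4,k_5],$$
with $s_1=\delta/8$ and $s_2=1$. Using $\mu_+-\mu_-=\delta/2$ and (8), we obtain for $1\le k\le q$
$$\Gamma_k^+\ge-\frac\delta8\,2k+\frac{\delta k}2>0,\qquad\Gamma_k^-\ge\frac{\delta^2k}{16}-\frac{2k^2}\rho>0.$$
Lemma 4 completes the proof. ∎

Theorems 3, 5 and 6 together characterize the two smallest orders for arbitrary weights.

**Corollary 4.** *All feasible systems* (II) *with weights $\alpha$ have an error bound of order 1 if and only if $\alpha$ is nondecreasing. They all have one of order 2 if and only if $\alpha$ is nondecreasing or strictly decreasing.*

Lemma 4 also applies to the sum of two eigenvalues considered in [11, Theorem 11]. Taking $p=1$, $I_1=\{k,\dots,l-1\}$ and $I_1'=\{l,\dots,n\}$ gives the following.

**Corollary 5.** *If $f_\alpha=\lambda_k+\lambda_l$ and $h\ge1$ is an integer with $5h<\min\{l-k,\,n-l+1\}$, then $N(\alpha)\ge2^{h^2}$.*

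Finally, when the weights come from a fixed function, exactly four kinds of growth occur.

**Corollary 6.** *Let $\phi$ be bounded and measurable on $(0,1)$. For $n\ge2$ let $N_n=N(\alpha)$, where $\alpha_i=n\int_{(i-1)/n}^{i/n}\phi$. With $\phi$ considered up to a null set, the following hold.*

(i) *If $\phi$ is nondecreasing, then $N_n=1$.*

(ii) *If $\phi$ is strictly decreasing, then $N_n=2$.*

(iii) *If $\phi$ is nonincreasing and nonconstant, and its intervals of constancy have total length $\theta>0$, then $N_n=2^{\theta n+o(n)}$.*

(iv) *If $\phi$ is not monotone, then $N_n=2^{\Theta(n^2)}$, with constants depending on $\phi$.*

*Proof.* Parts (i) and (ii) follow from Theorems 5 and 3.

In (iii), $\alpha_i=\alpha_{i+1}$ holds exactly when $\phi$ is constant on $((i-1)/n,(i+1)/n)$. A maximal interval of constancy of length $\tau$ accounts for between $n\tau-3$ and $n\tau$ such indices $i$. Hence $(n-r)/n\to\theta$, and Theorem 3 applies.

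In (iv), scale $\phi$ so that $|\phi|\le1$. It is not monotone on its Lebesgue points, so three of them form a strict peak or valley. The means of $\phi$ over small disjoint intervals around these points do the same. For large $n$, Theorem 7 therefore applies with a fixed $\delta>0$ and with $w$ proportional to $n$. The upper bound is Theorem 6. ∎
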